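# Trust-Based Resilient Consensus under Small Thresholds: Almost Sure Convergence in Doubly Exponential Worst-Case Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the resilient consensus protocol of Aydın, Akgün, Gil, and Nedić, in which an agent listens to the neighbors whose aggregate trust is within a threshold $\xi_t$ of its most trusted neighbor. Existing analyses need $\xi_t$ to outgrow $\sqrt t$, so that classification errors eventually stop. We ask what happens when they never stop. We assume that trust observations are independent across links and time, and have a common nondegenerate law on legitimate links. We show that consensus is reached almost surely for every sublinear threshold, including zero. However, if $\xi_t/\sqrt t$ has a finite limit, the worst-case consensus time of $n$ legitimate agents is $\exp(e^{\Theta(n)})$. The upper bound allows $e^n$ malicious agents. The lower bound holds on a tree of bounded degree with no malicious agents, where unbiased trust noise creates a systematic drift. Finally, among sublinear thresholds with $\xi_t/\sqrt{t+1}$ nondecreasing, the worst-case time is polynomial if and only if $\xi_t=\Omega(\sqrt{t\log t})$.

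## I. Introduction

This paper studies how the detection threshold of a trust-based consensus protocol determines whether, and when, the agents agree. Resilient methods that use only the transmitted values need strong connectivity and a bound on the number of attackers [1]. Stochastic trust observations, such as those extracted from wireless signals [2], remove these restrictions. Yemini et al. [3] proved this when a known constant separates the expected trust of legitimate and malicious transmissions.

Under intermittent attacks no such constant is known. Aydın et al. [4] therefore compare each neighbor with the currently most trusted one, and keep it if the difference of aggregate trust is at most $\xi_t=\xi(t+1)^\gamma$, with $\gamma\in(1/2,1)$. Their later work [5] treats more general thresholds and dependent attacks, and bounds the convergence rate. Both analyses rest on a finite time after which every neighbor is classified correctly. Related protocols [6], [7] also rely on eventually correct classification.

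For $\gamma\le1/2$ there is no such time. By the law of the iterated logarithm, an agent with two legitimate neighbors rejects each of them infinitely often. Small thresholds are nevertheless attractive, since lowering $\xi_t$ can only remove attackers from a trusted neighborhood. Does consensus itself require a large threshold, or only the existing proofs?

We show that convergence does not require it, but that its speed depends on it drastically. Throughout, observations are independent across links and time, legitimate links share one nondegenerate law, and the threshold sequence does not depend on the number $n$ of legitimate agents. Our contributions are the following.

1. For every threshold with $0\le\xi_t=o(t)$, the legitimate agents reach consensus almost surely. With at most $e^n$ malicious agents and no observation window, they agree to any fixed accuracy by time $\exp(16^n)$ with high probability (Theorem 1).
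2. The double exponential cannot be avoided. If $\xi_t/\sqrt t$ has a finite limit, agreement takes time $\exp(e^{\Omega(n)})$ on some trees of bounded degree, without any attacker (Theorem 2). This is our main result. It covers every $\gamma\le1/2$ and every $\xi\ge0$.
3. Among sublinear thresholds with $\xi_t/\sqrt{t+1}$ nondecreasing, the worst-case time is polynomial exactly when $\xi_t=\Omega(\sqrt{t\log t})$. In particular, eventually correct classification does not imply polynomial time (Theorem 3 and Corollary 1).

The two exponentials have different causes. First, the ranking of aggregate trust values changes on the time scale $\log t$. The weights are thus not stationary, and criteria such as [8] do not apply. Second, agents of different degrees revise their trusted sets differently. We turn this into a ratchet, in the sense of [9], that pushes influence in one direction along a tree. Exponential slowdowns are known for deliberately scheduled graph sequences [10], [11]. Here the communication graph is fixed, and all switching comes from independent and identically distributed (i.i.d.) observations. The proof uses voter-model duality [12] and a block construction in the style of [13].

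## II. Consensus Dynamics with General Thresholds

### A. Notation

Logarithms are natural, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The legitimate trust law, the threshold sequence, and the parameters $\lambda,\kappa,\varepsilon$ below are fixed, and constants may depend on them. *With high probability* means with probability tending to one as $n\to\infty$, uniformly over the networks and inputs under consideration.

### B. Consensus with Untrustworthy Agents

We use the model of [4]. Agents communicate over a static undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. The legitimate agents form a set $\mathcal L$ of size $n\ge2$, and the malicious agents form a set $\mathcal M$. All values lie in $[-\eta,\eta]$, and malicious values are otherwise arbitrary.

A legitimate agent keeps its initial value until time $T_0\ge0$. For $t\ge T_0$ it updates by

$$x_i(t+1)=w_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i(t)}w_{ij}(t)x_j(t). \tag{1}$$

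Here $\mathcal N_i(t)$ is its trusted neighborhood. Each trusted neighbor has weight $1/\max\{|\mathcal N_i(t)|+1,\kappa\}$, where $\kappa>0$, and $w_{ii}(t)$ makes the weights sum to one.

Let $\Delta(t)=\max_{i,j\in\mathcal L}|x_i(t)-x_j(t)|$. For $\varepsilon\in(0,1)$, the *consensus time* is

$$\tau=\inf\{t:\Delta(t')\le2\eta\varepsilon\ \text{ for all } t'\ge t\}.$$

### C. Trusted Neighborhoods

Agent $i\in\mathcal L$ observes a trust value $\alpha_{ij}(t)\in[0,1]$ for each neighbor $j$. It forms the *score* $\beta_{ij}(t)=\sum_{r=0}^t\alpha_{ij}(r)$. Given $\xi_t\ge0$, Algorithm 1 of [4] returns

$$\mathcal N_i(t)=\Big\{j\in\mathcal N_i:\ \beta_{ij}(t)\ge\max_{j'\in\mathcal N_i}\beta_{ij'}(t)-\xi_t\Big\}. \tag{2}$$

**Assumption 1.**

(i) The variables $\alpha_{ij}(t)$ are mutually independent.

(ii) For legitimate $j$ they have a common law, with mean $d$ and variance $\sigma^2>0$. For malicious $j$ their means are at most $d-\lambda$, where $\lambda>0$.

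(iii) The subgraph induced by $\mathcal L$ is connected.

Independence across links and a common nondegenerate law are not required in [4]. Our upper bounds are stated under these additional conditions. Our lower bounds give instances within the model of [4].

### D. Lineages

Using independent uniform variables $U_i(t)$, let each legitimate agent $i$ pick at each step an agent $J_t(i)$, equal to $j$ with probability $w_{ij}(t)$. A *lineage* runs backward in time: if it is at $i$ at time $t+1$, it is at $J_t(i)$ at time $t$.

Suppose $\mathcal M=\emptyset$. Let $I$ be the location at time $T_0$ of the lineage started from $i$ at time $t\ge T_0$. Induction on (1) gives

$$x_i(t)=\mathbb E\big(x_I(0)\mid\text{trust observations}\big). \tag{3}$$

## III. Analysis of Consensus Dynamics

### A. Convergence without Correct Classification

Malicious agents are excluded under any sublinear threshold. Let $T_{\mathcal M}$ be the first time from which no legitimate agent ever trusts a malicious one. The next lemma follows the argument of [4, Lemma 2].

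**Lemma 1.** *Let Assumption 1 hold, and let $\xi_{t'}\le\lambda(t'+1)/2$ for all $t'\ge t$. Then*

$$\mathbb P(T_{\mathcal M}>t)\le8n|\mathcal M|\lambda^{-2}e^{-\lambda^2t/8}.$$

*Proof.* Fix a legitimate neighbor $l$ of $i$. If $i$ trusts a malicious $j$ at time $t'$, then $\beta_{il}(t')-\beta_{ij}(t')\le\xi_{t'}$. The left side has mean at least $\lambda(t'+1)$, so Hoeffding's inequality bounds the probability by $e^{-\lambda^2(t'+1)/8}$. Sum over $i$, $j$, and $t'\ge t$. ∎

Next we quantify how scores forget their past. Write $\alpha(t)$ and $\beta(t)$ for the vectors of observations and scores on legitimate links. Let $\mathcal F_t$ be generated by $\alpha(r),U(r)$ for $r\le t$. Part (a) below is the vector form of an inequality of Dembo, Kagan, and Shepp [14]. Part (b) adapts the usual bound for walks on expanders [15].

**Lemma 2.** *Let Assumption 1 hold.*

*(a) If $t<t'$ and $g$ is a bounded function of $(\beta(r),U(r))_{r\ge t'}$, then*

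$$\|\mathbb E(g\mid\mathcal F_t)-\mathbb Eg\|_2\le\sqrt{\tfrac{t+1}{t'+1}}\ \|g-\mathbb Eg\|_2 .$$

*(b) For $j=1,\dots,r$, let $E_j$ be an event determined by $(\beta(t),U(t))_{a_j\le t\le b_j}$. If $\mathbb P(E_j)\le\zeta$ and $(b_j+1)/(a_{j+1}+1)\le\rho^2<1$ for all $j$, then $\mathbb P(\bigcap_jE_j)\le(\sqrt\zeta+\rho)^r$.*

*Proof.* (a) By the Markov property we may replace $g$ by $\mathbb E(g\mid\beta(t'))$. This is a symmetric function of the i.i.d. vectors $\alpha(0),\dots,\alpha(t')$. In its orthogonal Hoeffding decomposition, all terms of order $j$ have the same variance $v_j$. Hence

$$\operatorname{Var}\mathbb E(g\mid\mathcal F_t)=\sum_{j\ge1}\binom{t+1}{j}v_j\le\frac{t+1}{t'+1}\sum_{j\ge1}\binom{t'+1}{j}v_j=\frac{t+1}{t'+1}\operatorname{Var}g.$$

(b) Put $\phi_j=\mathbb P(E_j\cap\dots\cap E_r\mid\beta(a_j))$. The Markov property and Jensen's inequality give

$$\|\phi_j\|_2\le\|\mathbf 1_{E_j}\mathbb E(\phi_{j+1}\mid\mathcal F_{b_j})\|_2.$$

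Split the conditional expectation into its mean and the remainder. By (a), $\|\phi_j\|_2\le(\sqrt\zeta+\rho)\|\phi_{j+1}\|_2$. Finally, $\|\phi_r\|_2\le\sqrt\zeta$. ∎

We also need a crude count of spanning trees, in the spirit of [16], [17].

**Lemma 3.** *In a connected simple graph on $n\ge2$ vertices, let each vertex except a fixed root point to an independent uniform neighbor. The pointers form a spanning tree directed to the root with probability at least $15^{-n}$.*

*Proof.* Let $d_i$ be the degrees, and order the vertices at random. The number $X_i$ of neighbors preceding $i$ is uniform on $\{0,\dots,d_i\}$. Thus

$$\mathbb E\log\max\{X_i,1\}=\frac{\log(d_i!)}{d_i+1}\ge\log d_i-2.$$

Some order therefore has $\prod_i\max\{X_i,1\}\ge e^{-2n}\prod_id_i$. Choosing an earlier neighbor for every vertex that has one yields at least this many distinct forests.

Every forest lies in a spanning tree, and a spanning tree contains $2^{n-1}$ forests. So there are at least $(2e^2)^{-n}\prod_id_i$ spanning trees. Each occurs with probability at least $1/\prod_id_i$, and $2e^2<15$. ∎

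**Theorem 1.** *Let Assumption 1 hold, and let $0\le\xi_t=o(t)$.*

*(a) The legitimate values converge almost surely to a common limit.*

*(b) For all sufficiently large $T_0$, the limit lies in the convex hull of the legitimate initial values with probability at least $1-8n|\mathcal M|\lambda^{-2}e^{-\lambda^2T_0/8}$.*

*(c) If $|\mathcal M|\le e^n$, then $\tau\le(T_0+1)\exp(16^n)$ with high probability.*

*Proof.* Let $K=\max\{n,\kappa\}$ and $w=n\lceil K^n\log(1/\varepsilon)\rceil$, and fix a legitimate root. Let $E(t)$ be the event that at time $t$:

- each legitimate agent has a legitimate neighbor whose score exceeds those of its other legitimate neighbors by more than $w$;
- the pointers from the nonroot agents to these neighbors form a spanning tree directed to the root.

By the Berry–Esseen theorem and a union bound, the first condition fails with probability at most $Cn^3w/\sqrt{t+1}$. Given that it holds, the pointers are independent and uniform, by exchangeability. Lemma 3 gives $\mathbb P(E(t))\ge15^{-n}/2$ for $t\ge(2Cn^3w)^2$.

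Suppose $E(t)$ occurs and $t\ge\max\{T_0,T_{\mathcal M}\}$. A difference of scores changes by at most one per step, so the tree edges are trusted for $w$ steps. Their weights and the diagonal weights are at least $1/K$. In a product of $n$ consecutive weight matrices from this period, every entry of the root column is then at least $K^{-n}$. Consequently,

$$\Delta(t+w)\le(1-K^{-n})^{w/n}\Delta(t)\le\varepsilon\Delta(t). \tag{4}$$

Take any integer $t_0\ge(2Cn^3w)^2$, and put $t_r+1=4^r(t_0+1)$. By Lemma 2(a), the indicators of $E(t_r)$ and $E(t_{r'})$ have correlation at most $2^{-|r-r'|}$. The variance of their sum over $r<R$ is thus at most three times its mean. Chebyshev's inequality gives

$$\mathbb P\big(\text{no }E(t_r)\text{ with }r<R\text{ occurs}\big)\le6\cdot15^n/R. \tag{5}$$

Since $t_0$ and $R$ are arbitrary, $E(t)$ occurs for arbitrarily large $t$ almost surely. By Lemma 1, $T_{\mathcal M}$ is finite almost surely. After that time, the largest legitimate value cannot increase and the smallest cannot decrease. Together with (4), this proves (a).

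Part (b) is Lemma 1 at $t=T_0$.

For (c), take $t_0=\max\{T_0,n^2,\lceil(2Cn^3w)^2\rceil\}$ and $R=16^n/2$. Both $\mathbb P(T_{\mathcal M}>t_0)$ and the bound (5) tend to zero. Moreover, for large $n$,

$$t_R+w\le(T_0+1)e^{O(n\log n)}4^R\le(T_0+1)\exp(16^n).\qquad∎$$

### B. Consensus Time under Thresholds of Order at Most $\sqrt t$

Throughout this part, Assumption 1 holds, $\mathcal M=\emptyset$, and

$$\frac{\xi_t}{\sigma\sqrt{t+1}}\to c\in[0,\infty). \tag{6}$$

We construct a periodic tree along which lineages drift in logarithmic time. We then join two copies so that the drift points away from the junction on both sides.

**The tree.** A *gate* consists of two adjacent agents $u$ and $v$. Agent $u$ has one further neighbor $A$, and $v$ has $k$ further neighbors $B_1,\dots,B_k$. These $k+1$ neighbors are called *hubs*. Form a two-sided infinite chain of gates in which $B_1$ of each gate is $A$ of the next. The shared hubs are *spine hubs*, and the others are *side hubs*.

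```
            B2 ... Bk               B2'... Bk'
              \   /                   \   /
... A --- u --- v --- B1=A' --- u' --- v' --- B1' ...
```

Attach leaves to every hub until its degree is $D>k$. A hub together with its leaves is a *star*. A *port* is a pair $(h,g)$ consisting of a hub and an adjacent gate agent. It is *open* when $h$ trusts $g$. A lineage can leave a star only through an open port.

**The limit model.** Index the normalized scores $(\beta_{ij}(t)-d(t+1))/(\sigma\sqrt{t+1})$ by the *log-time* $s=\log(t+1)$. Consider finitely many links, on a log-time interval of fixed length whose starting point tends to infinity. By Donsker's theorem, the normalized scores converge in law, in the uniform norm, to independent stationary Ornstein–Uhlenbeck processes $Z_{ij}$ with covariance $e^{-|s-s'|/2}$. These processes are reversible in time.

In the limit model, $i$ trusts $j$ when $Z_{ij}\ge\max_{j'\ne j}Z_{ij'}-c$. It trusts $j$ *strictly* when the inequality is strict. We use three standard facts.

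- **(F1)** By the arcsine law, such a process has no zero in an interval of length $s$ with probability $\frac2\pi\arcsin e^{-s/2}$. Apply this to $(Z_{uA}-Z_{uv})/\sqrt2$. Then $u$ strictly trusts $A$ somewhere in the interval, except with probability at most $e^{-s/2}$.
- **(F2)** The maximum of $Z_{ij}-\max_{j'\ne j}Z_{ij'}$ over a fixed compact interval has no atoms. Indeed, given the subsequent driving noise and the other scores, it is strictly increasing in the initial value of $Z_{ij}$. Apply this to all rational intervals. Almost surely, every neighborhood of a time of trust contains an interval of strict trust.
- **(F3)** Nelson's inequality [18] states that $\mathbb E f(X)g(Y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for $\rho$-correlated standard Gaussian vectors. Let $E,E'$ be events determined by time intervals at distance at least $s$. By the Markov property,
$$\mathbb P(E\cap E')\le\big(\mathbb P(E)\mathbb P(E')\big)^{1/(1+e^{-s/2})}.$$

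**Passing through a gate.** The following experiment describes the effect of briefly opening a port $(h,g)$. Freeze the trusted sets of $u$ and $v$ at time $0$ in the limit model. Start a particle at $g$, and let it jump to uniformly chosen trusted neighbors. Whenever it hits $h$, put it back at $g$.

1. If a hub other than $h$ is reachable, the outcome is the first such hub that is hit.
2. If $h$ is the only reachable hub, the outcome is $h$.
3. If no hub is reachable, then $u$ and $v$ trust only each other, and we call the gate *locked*. The outcome is the first hub that $u$ or $v$ trusts as time runs backward from $0$.

In the first case such a hub is hit almost surely, because the other gate agent trusts either $g$ or a hub different from $h$.

In the third case the release time is finite by (F1), and the hub is almost surely unique. The release times of $u$ and $v$ are independent and have no atoms. A simultaneous release to $B_j$ and $B_{j'}$ would require $Z_{vB_j}=Z_{vB_{j'}}=Z_{vu}-c$, and a nondegenerate planar Ornstein–Uhlenbeck process does not hit a given point.

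For $h'\neq h$, let $Q(h,h')$ be the probability of outcome $h'$, and set it to zero if the two hubs share no gate. By symmetry there are three values:

$$q_{AB}=Q(A,B_j),\qquad q_{BA}=Q(B_j,A),\qquad q_{BB}=Q(B_j,B_{j'}).$$

They are positive and do not depend on $D$. For a simple random walk, the two probabilities of crossing between $A$ and $B_j$ in one excursion would be equal. The next lemma shows that trust noise breaks this symmetry.

**Lemma 4.** *For every $c\ge0$ and all sufficiently large $k$, we have $q_{AB}\ne q_{BA}$.*

*Proof. Case $c=0$.* Each gate agent trusts one uniformly distributed neighbor. Let $\chi$ be the conditional probability that a locked gate releases to $A$. Adding the direct passages and the passages through a locked gate, we obtain

$$q_{AB}=\frac{1+(1-\chi)/k}{2(k+1)},\qquad q_{BA}=\frac{1+\chi}{2(k+1)}.$$

Thus $q_{BA}>q_{AB}$ if $\chi>1/(k+1)$.

Let $\tau_u$ and $\tau_v$ be the backward times until the leading neighbors of $u$ and $v$ change. They are independent, and by exchangeability they are independent of which neighbors lead at time $0$. Hence

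$$\chi\ge\mathbb P(\tau_u\le1/k)\,\mathbb P(\tau_v>1/k).$$

By (F1), the first factor is of order $k^{-1/2}$.

For the second, let $Z_{(1)}\ge Z_{(2)}$ be the two largest of $k+1$ independent standard Gaussians. The Gaussian density satisfies $\varphi(y+1)=e^{-y-1/2}\varphi(y)$. Shifting the largest coordinate and using Jensen's inequality gives

$$\mathbb P(Z_{(1)}-Z_{(2)}>1)=\mathbb E e^{-Z_{(1)}-1/2}\ge e^{-\sqrt{2\log(k+1)}-1/2}.$$

The probability that some score of $v$ moves by $1/2$ within time $1/k$ is $e^{-\Omega(k)}$. Therefore $\mathbb P(\tau_v>1/k)\ge k^{-o(1)}$. It follows that $\chi\ge k^{-1/2-o(1)}>1/(k+1)$ for large $k$.

*Case $c>0$.* Agent $u$ trusts $v$ with a probability $q>1/2$ that does not depend on $k$. Agent $v$ trusts some hub with probability at least $k/(k+1)$. Hence

$$kq_{AB}\ge\frac{qk}{k+1}.$$

Now take $h=B_1$. Let $X$ be the number of neighbors other than $B_1$ that $v$ trusts. For outcome $A$, agent $u$ must be among them. Ignoring returns from $B_1$, the particle must first jump to $u$, which has probability $1/X$. Its next jump goes to $A$ with probability $1/2$, after averaging over the scores of $u$. Otherwise it returns to $v$ and must choose $u$ again.

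The conditional probability of outcome $A$ is therefore at most $\frac1X(\frac12+\frac1X)$. This bound is trivial when $X=1$, which includes the locked case. Given $X$, agent $u$ is trusted with probability $X/k$. Thus

$$kq_{BA}\le\tfrac12+\mathbb E\big(X^{-1}\mathbf 1_{\{X\ge1\}}\big).$$

For each fixed $r$, the largest and the $r$th largest of $k+1$ independent standard Gaussians differ by $o(1)$ in probability. As $c>0$, we get $X\to\infty$ in probability. Hence $kq_{BA}\le1/2+o(1)<kq_{AB}$ for large $k$. ∎

Fix such a $k\ge2$. Number the spine hubs consecutively by integers, so that the larger of $q_{AB},q_{BA}$ corresponds to a move to a lower number. Give the star of spine hub $z$ *position* $z$. Give position $z+1/2$ to the gate between $z$ and $z+1$ and to its side stars. Adjacent agents then differ in position by at most $1/2$.

**Lemma 5.** *There are $\theta>1$, $\mu>0$, and a positive function $V$ on the hubs, all independent of $D$, with the following properties. The value $V(h)$ is within constant factors of $\theta^{\operatorname{pos}(h)}$, and*

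$$\sum_{h'\neq h}Q(h,h')\big(V(h')-V(h)\big)\le-\mu V(h)\quad\text{for every hub }h. \tag{7}$$

*Proof.* Let $q_->q_+$ be the two numbers $q_{AB},q_{BA}$, and choose $1<\theta<q_-/q_+$. Put $V=\theta^z$ at spine hub $z$. At the side hubs of each gate put

$$V=\frac{q_{BA}V(A)+q_{BB}V(B_1)}{q_{BA}+q_{BB}}.$$

The left side of (7) then vanishes at side hubs.

Let $b=1+(k-1)q_{BB}/(q_{BA}+q_{BB})$. A gate contributes $bq_{AB}(V(B_1)-V(A))$ at $A$, and $bq_{BA}(V(A)-V(B_1))$ at $B_1$. At spine hub $z$ the total is

$$b\,\theta^z(\theta-1)(q_+-q_-/\theta)<0.$$

Now multiply all side values by a common factor slightly larger than one. The left side of (7) becomes negative at side hubs and stays negative at spine hubs. Periodicity gives a uniform $\mu$. ∎

We next show that, for large $D$, ports open rarely and briefly. In the limit model, let $p_1$ be the probability that a given port opens during $[0,1]$. Put $\ell=\lceil(\log p_1)^2\rceil$, and let $p$ be the probability that the port opens during $[0,\ell^2]$. All hubs have degree $D$, so these numbers are the same for all ports.

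**Lemma 6.** *As $D\to\infty$, we have $p_1\to0$, and eventually $\ell^2p_1/3\le p\le\ell^2p_1$. Fix $\delta\in(0,1)$ and a hub. In the limit model on $[0,\ell^2]$, each of the following events has probability $o(p)$:*

*(i) the hub has open ports at two times more than $\delta$ apart;*

*(ii) two different ports of the hub open;*

*(iii) a port of the hub opens within distance $\ell$ of an endpoint.*

*Proof.* Let $X$ be the number of neighbors that the hub trusts at some time in $[0,2]$. Given $\zeta>0$, choose $y$ such that a single score reaches $y-c$ during $[0,2]$ with probability at most $\zeta/2$.

The $D$ scores are independent, and each stays above $y$ throughout $[0,2]$ with positive probability. Hence, except with probability $e^{-\Omega(D)}$, some score stays above $y$ and at most $\zeta D$ scores reach $y-c$. In that case $X\le\zeta D$.

By exchangeability, $1/D\le p_1\le\mathbb EX/D\le2p_1$. Since $\zeta$ is arbitrary, $p_1\to0$. Also, two given ports of the hub both open during $[0,2]$ with probability

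$$\frac{\mathbb E\,X(X-1)}{D(D-1)}\le2\zeta p_1+e^{-\Omega(D)}. \tag{8}$$

This is $o(p_1)$, again because $\zeta$ is arbitrary.

The upper bound on $p$ is a union bound. For the lower bound, apply Bonferroni's inequality and (F3) to every second unit interval:

$$p\ge\lfloor\ell^2/2\rfloor p_1-\ell^4p_1^{2/(1+e^{-1/2})}\ge\ell^2p_1/3.$$

For (i), divide $[0,\ell^2]$ into $O(\ell^2/\delta)$ intervals of length at most $\delta/3$. The two times lie in intervals at distance at least $\delta/3$. By (F3), the probability is

$$O\big(\ell^4\delta^{-2}p_1^{2/(1+e^{-\delta/6})}\big)=o(p).$$

If (ii) occurs and (i) does not, both ports open in one of $\ell^2$ intervals of length two. By (8), this has probability $\ell^2o(p_1)=o(p)$. Finally, (iii) has probability at most $4\ell p_1=o(p)$. ∎

We now return to the discrete dynamics. A *slot* is the set of steps in a half-open log-time interval of length $\ell^2$. A *gap* is defined in the same way, with length $\ell$. Lineages enter these intervals at the later end.

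Fix an integer $m>10$. Let $\mathcal H$ and $\mathcal H^+$ be the sets of hubs with positions in $[-m,2m]$ and $[-m-2,2m+2]$, respectively.

- A gap is *regular* if no port of $\mathcal H^+$ opens, and every lineage that enters at a position in $[-m,2m]$ ends in a star.
- A slot is *regular* if at most one port of $\mathcal H^+$ opens and, for each $h\in\mathcal H$, all lineages that enter in the star of $h$ end in the star of a single hub $F(h)$.

In an irregular slot we set $F(h)=h$. In all cases $F(h)$ equals $h$ or shares a gate with it.

In the next lemma, $o(p)$ denotes a quantity $e$ with $\lim_{D\to\infty}\limsup_{s\to\infty}|e|/p=0$. Here $s$ is the log-time at which the slot or gap begins, and $m$ is fixed.

**Lemma 7.** *A slot or gap is irregular with probability $o(p)$. For $h\in\mathcal H$ and $h'\ne h$,*

$$\mathbb P(F(h)=h')=pQ(h,h')+o(p).$$

*Proof.* Fix $D$ and let $s\to\infty$. By Skorokhod's representation theorem, we may assume that the relevant normalized scores converge uniformly, almost surely. By (6), this has two consequences:

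- A link that is untrusted throughout a compact interval in the limit is eventually untrusted at all corresponding steps.
- An interval of strict trust gives a run of consecutive trusted steps whose length tends to infinity.

Moreover, at every step an agent picks itself, and each trusted neighbor, with probability at least $1/\max\{D+1,\kappa\}$.

*Gaps.* In the limit, some port opens with probability $O(\ell p_1)=o(p)$. By (F1), in each relevant gate $u$ strictly trusts $A$ at some time, except with probability $O(e^{-\ell/2})=o(p)$. During the resulting run, a lineage in the gate reaches a hub within two steps with probability bounded below. All these lineages therefore reach stars with probability tending to one, and they stay there.

*Slots.* Fix $\delta\in(0,1)$. Two different hubs open ports with probability $O(p^2)=o(p)$. By Lemma 6, outside an event of probability $o(p)$ there are only two possibilities in the limit model.

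The first is that no port opens. Then the slot is regular and $F$ is the identity.

The second is that exactly one port $(h,g)$ opens, and only at times in $[s_*-\delta,s_*]$. Here $s_*$ is its last opening time, and it is more than $\ell$ from both endpoints. For each port this event has probability $p+o(p)$. Lineages in the other stars of $\mathcal H$ cannot leave them, so we only need to follow the star of $h$, when $h\in\mathcal H$.

This event and the time $s_*$ depend only on scores held by hubs. Conditionally on those scores, the gate seen from $s_*$ has its stationary law. Its trusted sets are constant on $[s_*-2\delta,s_*+\delta]$, with all inequalities strict, except with a probability $\omega(\delta)$. The function $\omega$ does not depend on $D$, and $\omega(\delta)\to0$ as $\delta\to0$. By (F1), the probability that the gate is locked and is not released inside the slot is at most $e^{-\ell/2}$. Exclude these two events.

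The remaining statements hold with probability tending to one as $s\to\infty$. The discrete port opens only within $[s_*-3\delta/2,s_*+\delta/2]$. Before the lineages in the star of $h$ reach this period, they merge, since at some step all members of the star pick $h$. By (F2), the port is then open for a run of steps of diverging length. Given the scores, the excursions of the merged lineage into the gate are independent copies of those in the experiment defining $Q$. We follow its three cases.

1. If another hub is reachable, the lineage hits one, with the law given by the experiment. It stays in that star, whose ports are closed.
2. If only $h$ is reachable, the lineage completes its last excursion before reaching log-time $s_*-2\delta$. It ends in the star of $h$.
3. If the gate is locked, the lineage enters it and remains there until the release. Near the release time, only the releasing hub can be trusted by the gate. By (F2), it is strictly trusted on an interval arbitrarily close to that time. The lineage enters its star and stays, since all ports are closed by then.

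Thus both assertions hold with error $O(p\,\omega(\delta))+o(p)$. Since $\delta$ is arbitrary, the lemma follows. ∎

We now amplify this weak drift. An *epoch* consists of $S=\lceil m^2/p\rceil$ slots and $S$ gaps in alternation, arranged so that lineages meet a gap first. Its log-length is $\Lambda=S(\ell^2+\ell)$. The *box* formed by an epoch and the positions $[-m,2m]$ is *bad* if one of the following occurs:

- **(B1)** Some lineage stays in $(-m,2m)$ throughout the epoch.
- **(B2)** For $y=-m$ or $y=m$, some lineage passes during the epoch from position $y$ to position $y+m$, staying within $[y,y+m]$.

Otherwise the box is *good*. This depends only on the choices made during the epoch by agents with positions in $[-m,2m]$.

In a good box, a lineage that enters the epoch at a position at most $m$ cannot reach $2m$. It must therefore visit a position at most $-m$, after which it cannot reach $0$. Hence

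$$\text{in a good box, a lineage entering at position}\le m\text{ ends at position}\le0. \tag{9}$$

**Lemma 8.** *For every $\zeta>0$ there are $m$, $D$, and $s^\circ$ such that $e^{-\Lambda}\le\zeta$, and every box beginning at log-time at least $s^\circ$ is bad with probability at most $\zeta$.*

*Proof.* Fix $m$, then take $D$ large, and then take $s^\circ$ large. By Lemma 7, the probability that some slot or gap is irregular is $S\cdot o(p)=o(1)$.

Let $F_1,\dots,F_S$ be the slot maps, in the order met by lineages. Each takes at most $C_m$ values, where $C_m$ does not depend on $D$. By Lemma 2(a), conditioning on all chronologically earlier slots changes the probability of each value by at most $e^{-\ell/2}$ in mean. So the joint law of the maps is within total variation distance $SC_me^{-\ell/2}=o(1)$ of the product of their laws. At this cost we treat them as independent.

By Lemmas 5 and 7, for all $h\in\mathcal H$,

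$$\mathbb EV(F_r(h))\le(1-\mu p/2)V(h),\qquad\mathbb P(F_r(h)\ne h)\le3p. \tag{10}$$

Suppose all slots and gaps are regular. Then (B1) gives an orbit $h,F_1(h),F_2(F_1(h)),\dots$ that stays in $\mathcal H$ for $S$ steps. By (10) and Markov's inequality, such an orbit exists with probability

$$O\big(m\theta^{3m}(1-\mu p/2)^S\big)=O\big(m\theta^{3m}e^{-\mu m^2/2}\big).$$

Next consider a passage as in (B2). A spine hub with closed ports stops every lineage that reaches it. The position therefore changes by at most $2$ in each slot or gap. After its first complete gap, the lineage is in a star at position at most $y+6$. From then on it follows the slot maps. At its last entrance into a slot, its position is at least $y+m-4$.

Consider the first of these slots in which the lineage changes star. This gives an index $r$ and a hub $h$ with position in $[y,y+6]$ such that $F_r(h)\ne h$. Moreover, the subsequent orbit of $F_r(h)$ reaches position at least $y+m-4$ without leaving $\mathcal H$.

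By (10), $V$ along this orbit, stopped on leaving $\mathcal H$, is a nonnegative supermartingale. Given $F_r$, the maximal inequality bounds the probability of the last event by $O(\theta^{-m})$. Summing over $r$ and the boundedly many hubs $h$ gives

$$O(Sp\,\theta^{-m})=O(m^2\theta^{-m}).$$

The constants in the two displayed estimates do not depend on $m$ or $D$. Choose $m$ so that their sum is below $\zeta/2$ and $e^{-m^2}\le\zeta$. Then choose $D$ and $s^\circ$ so that the $o(1)$ terms total less than $\zeta/2$. Since $\Lambda\ge m^2$, the proof is complete. ∎

We can now prove the main result.

**Theorem 2.** *Let the trust observations satisfy Assumption 1, and let $\xi_t/\sqrt{t+1}$ have a finite limit. There are constants $D$ and $a>0$ with the following property. For every sufficiently large $n$, there is a tree of $n$ legitimate agents with maximum degree $D$, no malicious agents, and initial values in $\{-\eta,\eta\}$, such that for every $T_0\ge0$,*

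$$\mathbb P\big(\tau\ge(T_0+1)\exp(e^{an})\big)\ge1-e^{-an}.$$

*Proof.* Apply Lemma 8 with $2\sqrt\zeta=8^{-8}$. For an integer $H$, keep the part of the infinite tree with positions from $-1$ to $(H+3)m+\lceil e^{s^\circ}\rceil$. Take two copies, and join their highest spine hubs by a path. Choose $H$ as large as possible, and use the path to bring the number of agents to exactly $n$. Then $H=\Theta(n)$. Give the first copy initial value $-\eta$, and all other agents initial value $\eta$.

Let $s_0=\max\{s^\circ,\log(T_0+1)\}$. Epoch $r\ge0$ begins at log-time $s_0+r\Lambda$, and we write $t_r$ for its first step. Note that $0\le t_0-T_0\le e^{s^\circ}$.

In the first copy, for $1\le z\le H$, let box $(z,r)$ be the box of epoch $r$ translated by $zm$. Its agents have the same neighborhoods as in the infinite tree, so Lemma 8 applies to it.

Any finite set $\mathcal B$ of boxes contains at least $|\mathcal B|/8$ boxes with the same values of $z$ modulo $4$ and $r$ modulo $2$. Among these, different values of $z$ involve disjoint sets of agents and are independent. For each fixed $z$, Lemma 2(b) applies with $\rho=e^{-\Lambda/2}\le\sqrt\zeta$. Therefore

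$$\mathbb P(\text{all boxes in }\mathcal B\text{ are bad})\le8^{-|\mathcal B|}. \tag{11}$$

Set $Y_0=H$. Given $Y_r$, inspect the boxes $(Y_r,r),(Y_r-1,r),\dots,(1,r)$ until a good one $(z,r)$ is found. Then put $Y_{r+1}=\min\{z+1,H\}$. If there is no good box, declare *failure*.

As long as there is no failure, every lineage at position at most $Y_rm$ at time $t_r$ is in the first copy at time $T_0$. For $r=0$ this follows from $t_0-T_0\le e^{s^\circ}$. The induction step is (9).

Suppose failure occurs in an epoch $r<R$. Let $r_0\le r$ be the last epoch with $Y_{r_0}=H$, and put $j=r-r_0+1$. Let $b_1,\dots,b_j$ be the numbers of bad boxes inspected in epochs $r_0,\dots,r$. For $i<j$, the $i$th of these epochs changes $Y$ by $1-b_i$. In the last one, $b_j=Y_r$. Hence

$$b_1+\dots+b_j=H+j-1.$$

There are at most $\binom{H+2j-2}{j-1}\le4^{H+j-1}$ such sequences. Together with $r_0$, each determines the bad boxes inspected. By (11), failure before epoch $R$ has probability at most

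$$R\sum_{j\ge1}2^{-(H+j-1)}=R\,2^{1-H}.$$

Take $R=\lfloor2^{H/2}\rfloor$, and let $i$ be spine hub $0$ of the first copy. By (3),

$$\mathbb E\big(x_i(t_R)+\eta\big)\le2\eta\cdot2^{1-H/2}.$$

The symmetric bound holds in the second copy. Thus $\mathbb E(2\eta-\Delta(t_R))\le2\eta\cdot2^{2-H/2}$, and Markov's inequality gives

$$\mathbb P\big(\Delta(t_R)\le2\eta\varepsilon\big)\le\frac{2^{2-H/2}}{1-\varepsilon}.$$

Outside this event, $\tau\ge t_R+1\ge(T_0+1)e^{R\Lambda}$. Since $H=\Theta(n)$, the claim follows for a sufficiently small $a>0$. ∎

Theorems 1(c) and 2 match up to the constant in the top exponent. They also show that the observation window does not help in this regime, since $T_0+1$ multiplies both bounds.

### C. Consensus Time under Larger Thresholds

It remains to find how large the threshold must be for polynomial time. Define

$$T(y)=\inf\{t:\xi_t\ge y\sqrt{t+1}\},$$

with $\inf\emptyset=\infty$. Part (a) below uses the concentration argument of [4], [5]. Part (b) provides the converse.

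**Theorem 3.** *Let Assumption 1 hold and let $T_0=0$. Suppose $\xi_t=o(t)$ and $\xi_t/\sqrt{t+1}$ is nondecreasing.*

*(a) On every network with $|\mathcal M|\le e^n$, with high probability,*
$$\tau\le T\big(4\sqrt{\log n}\big)+3n^3\log n.$$

*(b) There are trees with $\mathcal M=\emptyset$, and initial values, for which with high probability,*
$$\tau\ge\min\Big\{T\big(\tfrac\sigma2\sqrt{\log n}\big),\ \exp\big(n^{\sigma^2/20}\big)\Big\}.$$

*Proof.* (a) We may assume that $n\ge\kappa$ and that $t_1=\max\{T(4\sqrt{\log n}),n^2\}$ is finite. By Lemma 1, $T_{\mathcal M}\le t_1$ with high probability.

For $t\ge t_1$, Hoeffding's inequality shows that one legitimate score exceeds another by more than $\xi_t$ with probability at most $n^{-8}$. By a union bound, with high probability all classifications are correct during the $w=\lceil2n^3\log n\rceil$ steps starting at $t_1$.

The weight matrix is then constant. It is reversible with respect to the probability vector $\nu$ given by $\nu_i\propto\max\{|\mathcal N_i\cap\mathcal L|+1,\kappa\}$. We have $\nu_i\ge n^{-2}$, and $\nu_iw_{ij}\ge n^{-2}$ on every edge. Summing along a path and using the Cauchy–Schwarz inequality,

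$$\operatorname{Var}_\nu f\le n\sum_{\text{edges }ij}(f_i-f_j)^2\le n^3\sum_{\text{edges }ij}\nu_iw_{ij}(f_i-f_j)^2.$$

The diagonal entries are at least $1/n$. So every eigenvalue other than $1$ has modulus at most $1-n^{-3}$. Hence, for large $n$,

$$\Delta(t_1+w)\le2\eta n\,e^{-w/n^3}\le2\eta\varepsilon,$$

and $\Delta$ does not increase afterward.

(b) Take two stars with $\lfloor n/4\rfloor$ leaves each. Join their centers by a path through all remaining agents. Assign $-\eta$ to one half of the tree and $\eta$ to the other. Values travel one edge per step, so for large $n$ both stars keep their initial values up to time $\lceil n/5\rceil$.

Consider the normalized scores held by one center, at times $n/5\le t\le\exp(n^{\sigma^2/20})$. By the Berry–Esseen theorem, at any such time each leaf has score above $0.8\sqrt{\log n}$ with probability at least $n^{-1/3}$. The probability that no leaf does is at most $\exp(-n^{2/3}/5)$. Since $\sigma^2\le1/4$, a union bound shows that, with high probability, some leaf does so at every such time.

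Now consider the neighbor on the path. On each range $2^r\le t+1<2^{r+1}$, its normalized score reaches $0.3\sqrt{\log n}$ with probability at most $n^{-0.09\sigma^2}$, by Hoeffding's maximal inequality. There are $O(n^{\sigma^2/20})$ ranges, so with high probability this never happens.

Before time $T(\frac\sigma2\sqrt{\log n})$, the normalized threshold is below $0.5\sqrt{\log n}$. With high probability, therefore, neither center trusts its path neighbor between time $n/5$ and the stated bound. Both stars keep their initial values until then. ∎

**Corollary 1.** *Under the hypotheses of Theorem 3, the following are equivalent:*

*(i) for some $C$, we have $\tau\le n^C$ with high probability on all networks with $|\mathcal M|\le e^n$;*

*(ii) $\liminf_{t\to\infty}\xi_t/\sqrt{t\log t}>0$.*

*Proof.* Under (ii), $T(4\sqrt{\log n})$ is polynomially bounded, and Theorem 3(a) gives (i).

Under (i), Theorem 3(b) forces $T(\frac\sigma2\sqrt{\log n})\le n^C$ for all large $n$. By monotonicity, $\xi_t\ge\frac\sigma2\sqrt{(t+1)\log n}$ whenever $t\ge n^C$. Taking $n=\lfloor t^{1/C}\rfloor$ gives (ii). ∎

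The table collects the resulting worst-case times, for $T_0=0$, $|\mathcal M|\le e^n$, and fixed $\xi>0$.

| Threshold $\xi_t$ | Worst-case consensus time |
|---|---|
| $0$, or $\xi(t+1)^\gamma$ with $\gamma\le1/2$ | $\exp(e^{\Theta(n)})$ |
| $\xi\sqrt{(t+1)\log\log(t+3)}$ | $\exp(n^{\Theta(1)})$ |
| $\xi\sqrt{(t+1)\log(t+2)}$, or $\xi(t+1)^\gamma$ with $1/2<\gamma<1$ | $n^{O(1)}$ |

In the middle row with $\xi>2\sigma$, Lemma 1 and the law of the iterated logarithm show that all classifications are eventually correct. Eventually correct classification is therefore neither necessary for consensus nor sufficient for consensus in polynomial time.

## IV. Conclusion

We analyzed the most-trusted-neighbor rule of [4] outside the threshold range for which it was designed, under independent observations with a common legitimate law. Every sublinear threshold yields consensus almost surely. For thresholds $\xi(t+1)^\gamma$, however, the worst-case consensus time jumps from polynomial to doubly exponential as $\gamma$ decreases to $1/2$. The slowdown needs no attacker and occurs on trees of bounded degree. Our bounds are asymptotic, and we have not estimated the degree required in Theorem 2. Finding the smallest such degree, and treating observations that are correlated across links, remain open.
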